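# A Wiener Criterion for Fractional-Order Projection Neural Networks with Impulses Aimed at the Wrong Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stability theory of Li, Wu and Huang for impulsive fractional-order projection neural networks, every impulse pushes the state toward the equilibrium $x^*$, the very point that the network is meant to compute. We determine what happens when the impulses aim at a point $z\ne x^*$. The order is $0<\alpha<1$, memory is kept across impulses, the constraint set is any nonempty closed convex set, and the impulse moments form any increasing sequence tending to infinity. We assume either that the weight matrix $\rho A$ is symmetric with spectrum in $(0,1)$ and the impulses contract strictly in the norm defined by $I-\rho A$, or that $\|I-\rho A\|<1/2$ and the impulse gain is a scalar in $(0,1]$. Then the state converges to $z$ if and only if a Wiener sum of capacities of the impulse moments tends to infinity. It converges in mean to $x^*$ if and only if the moments before time $T$ have capacity $o(T^\alpha)$. For the critical moments $t_k=(k/a)^{1/\alpha}$, it converges in mean to a third point, which we identify. For $\alpha$ near $1$, the first criterion can fail if only $\|I-\rho A\|<1$ is assumed.

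## 1 Introduction

A projection neural network solves a variational inequality by converging to its solution [1]. Wu and Zou [2] introduced a version with a Caputo derivative. Mittag-Leffler stability of Caputo systems with impulses has been studied by Stamova [3] and by Agarwal, Hristova and O'Regan [4], among others. Li, Wu and Huang [5] joined the two subjects in the network
$$
\begin{cases}
{}^C_0D^\alpha_t x(t)=-x(t)+P_K\big(x(t)-\rho Ax(t)-\rho b\big), & t\ne t_k,\\
x(t_k^+)-x(t_k)=-\sigma\big(x(t_k)-z\big),\qquad x(0)=x_0 .
\end{cases}\tag{1.1}
$$
In their stability theorems and examples, the target $z$ is the equilibrium $x^*$.

A user of the network does not know $x^*$ and can only aim at a guess. Which point does the network then compute? For $\alpha=1$, the velocity near a wrong target is bounded away from zero, so convergence to $z$ requires $t_{k+1}-t_k\to0$. Memory changes this. To hold the state at $z$, the impulses up to time $T$ need only add up to a vector of size $T^\alpha$, so they may become ever smaller and ever rarer.

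Under either of the hypotheses [H1] and [H2] of Section 2, and for $z\neq x^*$, we characterize the sequences $(t_k)$ for which the state converges to $z$ (Theorem 3.2) and those for which it converges in mean to $x^*$ (Theorem 4.1). Both criteria come with two-sided error bounds, and both involve only $\alpha$ and $(t_k)$. In particular, periodic impulses of any period drive the network to whatever point they aim at, even a point outside $K$. Counting the impulses does not decide the outcome (Example 5.2).

The stability results in [3, 4, 5] concern a point at which both the flow and the impulses are at rest. Nakagawa [6] treats a scalar linear Caputo equation forced by periodic pulses of prescribed size, with no feedback from the state. We know of no earlier criterion for (1.1) with $z\ne x^*$.

The form of our criterion comes from potential theory. It follows Wiener's test [7], and Theorem 3.1 is modelled on Maz'ya's estimate [8]. Wiener criteria for scalar nonlocal elliptic equations are given by Kim, Lee and Lee [9] and by Björn, Björn and Kim [10]. The scalar linear case of (1.1) can be read as a hitting problem for a regenerative set [11], and Wiener tests for hitting probabilities are classical [12]. The extra term at the critical density resembles the "strange term" of Cioranescu and Murat [13]. These results do not apply to (1.1), which is a nonlinear system with one-sided memory and jumps.

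Section 2 fixes the model and collects some tools. Section 3 treats convergence to the target. Section 4 treats convergence in mean and the critical case. Examples and a counterexample are in Section 5, and Section 6 concludes.

## 2 Preliminaries

Let $0<\alpha<1$ and $\beta=1-\alpha$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $*$ for convolution on $[0,t]$, and $J^\gamma f=\frac{t^{\gamma-1}}{\Gamma(\gamma)}*f$. Let $K\subset\mathbb R^n$ be nonempty, closed and convex, with Euclidean projection $P_K$. For $A,\sigma\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\rho>0$, put
$$N(x)=P_K(x-\rho Ax-\rho b),\qquad g(x)=x-N(x),\qquad L=\|I-\rho A\|.$$
A *schedule* is a set $\mathcal T=\{t_1<t_2<\cdots\}\subset(0,\infty)$ with $t_k\to\infty$.

**Definition 2.1.** A solution of (1.1) is a locally bounded measurable function satisfying
$$x(t)=x_0+\sum_{t_k<t}u_k-J^\alpha g(x)(t)\quad(t\ge0),\qquad u_k=-\sigma(x(t_k)-z).\tag{2.1}$$

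This is the equation of [5, Theorem 3.1], which goes back to [14]. Its equivalence with the differential form has been disputed [15], and all our statements concern (2.1). Since $g$ is Lipschitz, solving on successive intervals gives a unique global solution. It is left continuous and jumps only on $\mathcal T$.

We use one of the following hypotheses.

**[H1]** $A$ is symmetric, the eigenvalues of $\rho A$ lie in $(0,1)$, and $(I-\sigma)^TQ(I-\sigma)\le\eta Q$ for $Q=I-\rho A$ and some $\eta<1$.

**[H2]** $L<1/2$, and $\sigma=\theta I$ with $0<\theta\le1$.

Hypothesis [H1] covers every strictly convex quadratic program over $K$, with $\rho<1/\|A\|$ and any scalar gain in $(0,2)$. Under [H1] we set $\langle x,y\rangle=x^TQy$ and $\theta=1$. Otherwise $\langle\cdot,\cdot\rangle$ is the Euclidean product. The associated norm is $|\cdot|$.

In both cases $\langle\sigma y,y\rangle>0$ for $y\neq0$, and $N$ is $L$-Lipschitz for $|\cdot|$. Under [H1] the latter follows from $|N(x)-N(y)|\le L^{1/2}\|Q(x-y)\|\le L|x-y|$. Hence $g$ is a bi-Lipschitz bijection, with
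$$\langle g(x)-g(y),x-y\rangle\ge(1-L)|x-y|^2,\qquad |g(x)-g(y)|\le2|x-y|.$$
Let $x^*$ be its zero and let $d=|z-x^*|$. Then $(1-L)d\le|g(z)|\le2d$. Positive constants $c,C$ may change from line to line and depend only on $\alpha$, $\rho A$ and $\sigma$.

With $E_\alpha$ the Mittag-Leffler function, put
$$e_\lambda(t)=E_\alpha(-\lambda t^\alpha),\quad r_\lambda=-e_\lambda',\quad e=e_1,\quad r=r_1,\quad \kappa(t)=(1+|t|)^{-\alpha}.$$

**Lemma 2.1** ([16, 17]). For $\lambda>0$, the function $e_\lambda$ is completely monotone. In particular, it is positive, strictly decreasing and log-convex, and $r_\lambda$ is a decreasing probability density. For each complex $\lambda$ with $\operatorname{Re}\lambda>0$,
$$\lambda e_\lambda(t)=t^{-\alpha}/\Gamma(\beta)+O(t^{-2\alpha})\qquad(t\ge1).\tag{2.2}$$

It follows that $e_\lambda$ is comparable to $\kappa$ on $[0,\infty)$ for $\lambda>0$, and that $e(t/2)\ge(1+c)e(t)$ for $t\ge1$.

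**Lemma 2.2.** Let $f,h$ be locally bounded and let $m$ be a locally finite scalar or vector measure. If $f(t)+J^\alpha h(t)=f_0+m([0,t))$ for $t\geq0$, then for every $\lambda>0$,
$$f(t)=e_\lambda(t)f_0+\int_{[0,t)}e_\lambda(t-s)\,dm(s)+r_\lambda*(f-h/\lambda)(t).$$

*Proof.* Subtract from each side its convolution with $r_\lambda$. Then use $1-r_\lambda*1=e_\lambda$ and $J^\alpha h-r_\lambda*J^\alpha h=r_\lambda*h/\lambda$. These hold because $r_\lambda$ has Laplace transform $\lambda/(s^\alpha+\lambda)$. ∎

Put $U(t)=\sum_{t_k<t}e(t-t_k)u_k$. Applying Lemma 2.2 to (2.1) with $\lambda=1$ gives, for every $\xi\in\mathbb R^n$,
$$x(t)-\xi=U(t)-g(\xi)+e(t)\big(x_0-N(\xi)\big)+r*\big(N(x)-N(\xi)\big)(t).\tag{2.3}$$

**Lemma 2.3.** Let $f$ be locally bounded and zero on $(-\infty,0)$. Suppose that $\int_0^T|f(t)-f(t-h)|\,dt=O(h)$ as $h\downarrow0$, for each $T$. Then the Marchaud derivative
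$$\mathcal Df(t)=\frac{\beta}{\Gamma(\alpha)}\int_0^\infty\frac{f(t)-f(t-h)}{h^{1+\beta}}\,dh$$
converges absolutely almost everywhere, and $J^\alpha f(t)=\int_0^t\mathcal Df$. Consequently $f=J^\beta\mathcal Df$ almost everywhere.

*Proof.* The hypothesis permits the use of Fubini's theorem, and $\int_0^t(f(s)-f(s-h))\,ds=\int_{t-h}^tf$. Integration in $h$ gives $J^\alpha f(t)$. The last claim holds because $J^\alpha$ is injective. ∎

**Definition 2.2.** The *energy* of a measure $\pi$ is $\iint\kappa(t-s)\,d\pi(t)\,d\pi(s)$. The *capacity* $\operatorname{Cap}E$ of a nonempty finite set $E\subset\mathbb R$ is the reciprocal of the least energy of a probability measure on $E$. We set $\operatorname{Cap}\emptyset=0$.

Capacity is monotone, and $\operatorname{Cap}E\le\min\{\#E,(1+\operatorname{diam}E)^\alpha\}$. We need three more standard properties.

**Lemma 2.4.**

1. If $m\ge0$ is a measure on $E$ and $\int_{s\le t}\kappa(t-s)\,dm(s)\le M$ for all $t\in E$, then $m(E)\le2M\operatorname{Cap}E$.
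2. There is a measure $\pi_E\geq0$ on $E$ of mass $\operatorname{Cap}E$ such that $\int\kappa(t-s)\,d\pi_E(s)\le1$ for all $t\in\mathbb R$. Its atoms have mass at most $1$.
3. Capacity is subadditive.

*Proof.* Let $E\neq\emptyset$. The energy of $m$ lies between $m(E)^2/\operatorname{Cap}E$ and $2M\,m(E)$, which gives the first claim.

By the Lagrange condition, the potential of a minimizing probability measure equals $1/\operatorname{Cap}E$ on its support. The potential is convex between consecutive support points and decreases away from the extreme ones. Multiplying the measure by $\operatorname{Cap}E$ gives $\pi_E$.

The restriction of $\pi_E$ to a subset $E'$ has energy at most its mass. Hence $\pi_E(E')\le\operatorname{Cap}E'$, which gives subadditivity. ∎

**Definition 2.3.** For $T>0$, let $S_0=[T-1,T)$ and $S_j=[T-2^j,T-2^{j-1})$ for $j\ge1$. The *Wiener sum* of the schedule is
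$$W(T)=\sum_{j\ge0}w_j,\qquad w_j=2^{-j\alpha}\operatorname{Cap}(\mathcal T\cap S_j)\le2 .$$
We also put
$$W_*=\liminf_{T\to\infty}W(T),\qquad \Lambda=\limsup_{T\to\infty}T^{-\alpha}\operatorname{Cap}\big(\mathcal T\cap(0,T)\big).$$

## 3 The convergence to the target

We begin with a scalar model. Define $p$ and $m_k$ recursively by
$$p(t)=\sum_{t_k<t}e(t-t_k)m_k,\qquad m_k=\theta\big(1-p(t_k)\big).$$
By induction $m_k\ge0$ and $0\le p\le1$, since $p$ is nonincreasing between impulses. By (2.3), $p$ solves the network with
$$n=1,\quad K=\{0\},\quad \rho A=\tfrac12,\quad \sigma=\theta,\quad x_0=x^*=0,\quad z=1.\tag{3.1}$$
This network satisfies [H1].

The next lemma is a balayage formula. It uses log-convexity as in Kaluza's theorem on renewal sequences (see [11]).

**Lemma 3.1.** Let $0<T'\le T$ and $v_k=u_k/\theta+U(t_k)$. There are weights $0\le\omega_k\le e(T-t_k)$, indexed by the moments $t_k<T'$, such that
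$$\sum_{t_k<T'}e(T-t_k)u_k=\sum\omega_kv_k,\qquad \sum\omega_k=\sum_{t_k<T'}e(T-t_k)m_k\le1 .$$

*Proof.* Starting from the last index, define the weights by
$$\omega_j/\theta+\sum_{k>j}\omega_ke(t_k-t_j)=e(T-t_j).\tag{3.2}$$
The last weight is positive. Suppose that $\omega_k\ge0$ for all $k>j$. Since $\theta\le1$, equation (3.2) for $j+1$ gives $\sum_{k>j}\omega_ke(t_k-t_{j+1})\le e(T-t_{j+1})$. Log-convexity gives
$$\frac{e(t_k-t_j)}{e(t_k-t_{j+1})}\le\frac{e(T-t_j)}{e(T-t_{j+1})}\qquad(k>j).$$
Hence $\sum_{k>j}\omega_ke(t_k-t_j)\le e(T-t_j)$, and so $0\le\omega_j\le e(T-t_j)$. The two identities follow on multiplying (3.2) by $u_j$ or by $m_j$ and summing over $j$. ∎

Each fixed weight tends to $0$ as $T\to\infty$. So for any sequence $(\xi_k)$ with $\limsup|\xi_k|\le M<\infty$,
$$\sum\omega_k|\xi_k|\le M\sum\omega_k+o(1)\qquad(T\to\infty).\tag{3.3}$$

**Lemma 3.2.** Let $Z_j=1-\sum_{t_k<T-2^j}e(T-t_k)m_k$. Then $Z_0\ge\exp(-CW(T))$.

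*Proof.* Let $j\ge1$ and $t\in\mathcal T\cap S_j$. Since $p(t^+)\le1$ and $e$ decreases,
$$\sum_{t_k\in S_j,\ t_k\le t}e(t-t_k)m_k\le Z_j .$$
Lemma 2.4 gives $\sum_{t_k\in S_j}m_k\le CZ_j\operatorname{Cap}(\mathcal T\cap S_j)$. Therefore $Z_j-Z_{j-1}\le Cw_jZ_j$.

For $t_k\in S_j$ we also have $T-2^{j-1}-t_k\le(T-t_k)/2$. Hence
$$1\ge p(T-2^{j-1})\ge1-Z_j+(1+c)(Z_j-Z_{j-1}).$$
Combining the two bounds,
$$Z_{j-1}\ge\big(1-\min\{Cw_j,(1+c)^{-1}\}\big)Z_j\ge\exp(-C'w_j)Z_j .$$
Since $Z_j=1$ for large $j$, the lemma follows. ∎

Under [H1], the map $g$ is a gradient for $\langle\cdot,\cdot\rangle$. Its potential is a multiple of the forward-backward envelope [18], up to a constant. Indeed, $\psi(v)=\max_{y\in K}(v^Ty-\frac12\|y\|^2)$ is convex with Euclidean gradient $P_K$, so $g$ is the gradient of
$$F(x)=\tfrac12|x|^2-\psi(Qx-\rho b).$$
Let $B(x,y)=F(x)-F(y)-\langle g(y),x-y\rangle$ and $\mu=1-L$. Since $P_K$ is nonexpansive and $\|Qy\|^2\le L|y|^2$,
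$$\tfrac\mu2|x-y|^2\le B(x,y)\le\tfrac12|x-y|^2 .$$
Expanding the definition gives the three-point identity [19]:
$$\langle x-z,g(x)-g(y)\rangle=B(z,x)-B(z,y)+B(x,y).\tag{3.4}$$
Put
$$V(t)=\tfrac12|x(t)-z|^2,\qquad H(t)=B(z,x(t)),\qquad H^*=B(z,x^*).$$
Then $\mu V\le H\le V$ and $\mu d^2/2\le H^*\le d^2/2$.

**Lemma 3.3.** Assume [H1]. There is a locally finite measure $\nu\ge0$ on $[0,\infty)$ with $\nu(\{t_k\})\ge(1-\eta)V(t_k)$ such that, for all $t\ge0$,
$$V(t)+J^\alpha(H-H^*)(t)=V(0)-\nu([0,t)),\tag{3.5}$$
$$\mu V(t)\le H^*+\mu e_\mu(t)V(0)-\int_{[0,t)}\mu e_\mu(t-s)\,d\nu(s),\tag{3.6}$$
$$V(t)\ge(1-e(t))H^*-\int_{[0,t)}e(t-s)\,d\nu(s).\tag{3.7}$$

*Proof.* Set $x=x^*$ at negative times, and let $\Omega(t)=\int_0^t|x(s)-x(s-h)|\,ds$. A bounded interval contains finitely many jumps, so on such an interval (2.1) gives $\Omega\le O(h)+2J^\alpha\Omega$. Iteration yields $\Omega=O(h)$. Thus Lemma 2.3 applies to $g(x)$ and to $H-H^*$, which are locally Lipschitz functions of $x$.

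It follows that $x$ is absolutely continuous between impulses, with $x'=-\mathcal Dg(x)$. Apply (3.4) to the pair $x(t),x(t-h)$ and integrate in $h$. This gives $V'+\mathcal D(H-H^*)\le0$ almost everywhere. Also $V(t_k^+)\le\eta V(t_k)$. Hence (3.5) holds with
$$d\nu=-\big(V'+\mathcal D(H-H^*)\big)\,dt+\sum_k\big(V(t_k)-V(t_k^+)\big)\delta_{t_k}.$$
Lemma 2.2 with $\lambda=\mu$ and $\mu V\le H$ gives (3.6). With $\lambda=1$ and $H\le V$, it gives (3.7). ∎

By (2.2), the kernels in (3.6) and (3.7) have the same leading term at infinity. This takes the place of a comparison principle in the next proof.

**Theorem 3.1.** Assume [H1]. For every schedule and every $T>0$,
$$|x(T)-z|\le Cd\exp(-cW(T))+C\big(d+|x_0-z|\big)(1+T)^{-\alpha/2}.$$

*Proof.* Put $q=2^{-\alpha}$, $\varepsilon=\mu e_\mu(T)V(0)+e(T/2)H^*$, and
$$Y_j=H^*+\mu e_\mu(T)V(0)-\int_{0\le s<T-2^j}\mu e_\mu(T-s)\,d\nu(s)\qquad(j\geq0).$$
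By (3.6), $\mu V(T)\le Y_0$. For $j\ge1$, the increment $a_j=Y_j-Y_{j-1}$ is comparable to $2^{-j\alpha}\nu(S_j)$. Let $\Delta_j=\sum_{i\ge j}q^{i-j}a_i$.

*Step 1. One scale.* Let $j\ge1$ with $2^j\le T/2$, and let $t\in S_j$. If $s\in S_i$ and $i\ge j+2$, then $t-s\ge2^{i-2}$. So (2.2) gives
$$|e(t-s)-\mu e_\mu(T-s)|\le C\big(2^{j-i}2^{-i\alpha}+2^{-2i\alpha}\big)\le Cq^{i-j}2^{-i\alpha}.$$
Since $t\ge T/2$, inequality (3.7) now yields
$$Y_{j+1}-\varepsilon\le V(t)+\int_{[T-2^{j+1},t)}e(t-s)\,d\nu(s)+C\Delta_j .$$
Integrate in $t$ against $\pi_{\mathcal T\cap S_j}$. Its atoms are at most $1$ and $V(t_k)\le C\nu(\{t_k\})$, so the first term on the right contributes at most $C\nu(S_j)$. Its potential is at most $1$, so the second contributes at most $C\nu(S_j\cup S_{j+1})$. Multiplying by $2^{-j\alpha}$ and using $w_j\le2$, we obtain
$$w_j(Y_{j+1}-\varepsilon)\le C\Delta_j.\tag{3.8}$$

*Step 2. Iteration.* For $j\geq1$, let $X_j=Y_{j-1}-\varepsilon+q\Delta_j$. Then
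$$X_j\le Y_{j-1}+\sum_{i\ge j}a_i-\varepsilon\le H^*,\qquad X_{j+1}-X_j=(1-q)\Delta_j .$$
For the indices of Step 1, (3.8) gives $w_jX_j\le C\Delta_j$, and hence $X_{j+1}\ge(1+cw_j)X_j$. At most three nonzero terms of $W(T)$ have other indices. Since $w_j\leq2$, it follows that $X_1\le CH^*\exp(-cW(T))$. Finally, $\mu V(T)\le X_1+\varepsilon$, and we take square roots. ∎

**Theorem 3.2 (Wiener criterion).** Assume [H1] or [H2]. For every schedule and every $x_0$, the solution is bounded and
$$c\,d\exp(-CW_*)\le\limsup_{t\to\infty}|x(t)-z|\le C\,d\exp(-cW_*).\tag{3.9}$$
In particular, for $z\ne x^*$, we have $x(t)\to z$ if and only if $W(T)\to\infty$.

*Proof.* Write $\ell=\limsup|x(t)-z|$ and
$$\phi(t)=e(t)\big(x_0-N(z)\big)+r*\big(N(x)-N(z)\big)(t).$$
By (2.3),
$$x-z=U-g(z)+\phi.\tag{3.10}$$
Once $x$ is known to be bounded, $\limsup|\phi|\le L\ell$.

*Step 1. The upper bound.* Under [H1], boundedness and the upper bound follow from Theorem 3.1.

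Under [H2], we have $u_k/\theta=z-x(t_k)$, so $v_k=g(z)-\phi(t_k)$. Lemma 3.1 with $T'=T$ gives
$$U(T)=p(T)g(z)-\sum\omega_k\phi(t_k),\qquad\sum\omega_k=p(T).\tag{3.11}$$
Together with (3.10), this yields
$$\sup_{[0,T]}|x-z|\le|g(z)|+2|x_0-N(z)|+2L\sup_{[0,T]}|x-z| .$$
Since $2L<1$, the solution is bounded. Using (3.3), we then get
$$|x(T)-z|\le(1-p(T))|g(z)|+(1+p(T))L\ell+o(1).\tag{3.12}$$
Thus $(1-2L)\ell\le|g(z)|\limsup(1-p)$. Theorem 3.1 for the network (3.1) gives $\limsup(1-p)\le C\exp(-cW_*)$, as required.

*Step 2. The most recent impulses.* Under either hypothesis, let $R(T)=\sum_{t_k\in S_0}e(T-t_k)u_k$. We claim that $\limsup|R(T)|\le C\ell$.

For $t_k\in S_0$ we have $e(T-t_k)=e(1)+\int_{T-1}^{t_k}r(T-s)\,ds$. Hence $R(T)$ is an average, over $s\in[T-1,T]$, of the sums
$$\sum_{s\le t_k<T}u_k=x(T)-x(s)+J^\alpha g(x)(T)-J^\alpha g(x)(s).$$
Given $\epsilon>0$, write $g(x)=g(z)+f_1+f_2$, where $f_1$ is bounded with compact support and $|f_2|\le2\ell+\epsilon$. The first two parts contribute $O(T^{\alpha-1})$ to the difference of fractional integrals. The third contributes at most $2(2\ell+\epsilon)/\Gamma(1+\alpha)$. This proves the claim.

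*Step 3. The lower bound.* By (3.10), $\limsup|U-g(z)|\le2\ell$, and so $\limsup|v_k-g(z)|\le C\ell$. Lemma 3.1 with $T'=T-1$ gives $\sum\omega_k=1-Z_0$ and
$$Z_0\,g(z)=g(z)-U(T)+\sum\omega_k\big(v_k-g(z)\big)+R(T).$$
By (3.3) and Step 2, $|g(z)|\limsup Z_0\le C\ell$. Lemma 3.2 completes the proof. ∎

**Corollary 3.1.** If $t_{k+1}-t_k=o(t_k^{1-\alpha})$, or equivalently $t_{k+1}^\alpha-t_k^\alpha\to0$, then $W(T)\to\infty$. Under [H1] or [H2], every solution then converges to $z$.

*Proof.* For large $T$, let $h=1+\max\{t_{k+1}-t_k:t_k\le T\}$, so that $h=o(T^\beta)$. Suppose that $8h^{1/\beta}\le2^j\le T/2$. Every subinterval of $S_j$ of length $h$ meets $\mathcal T$. So $S_j$ contains $m=\lfloor2^{j-2}/h\rfloor$ moments at mutual distances at least $h$. The uniform probability measure on them has energy at most
$$m^{-1}+C(mh)^{-\alpha}\le C2^{-j\alpha}.$$
Hence $w_j\ge c$. The number of such $j$ tends to infinity with $T$. ∎

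## 4 The convergence in mean and the critical schedule

When $z\ne x^*$, the state cannot converge to $x^*$, because its jumps would not tend to zero. We say that $x\to\xi$ *in mean* if $T^{-1}\int_0^T|x(t)-\xi|\,dt\to0$.

**Theorem 4.1.** Assume [H1] or [H2]. For every schedule and every $x_0$,
$$c\,d\,\Lambda\le\limsup_{T\to\infty}\frac1T\int_0^T|x(t)-x^*|\,dt\le C\,d\,\Lambda .$$
In particular, for $z\ne x^*$, we have $x\to x^*$ in mean if and only if $\operatorname{Cap}(\mathcal T\cap(0,T))=o(T^\alpha)$.

*Proof.* Equation (2.3) with $\xi=x^*$ gives
$$(1-L)\int_0^T|x-x^*|-o(T)\le\int_0^T|U|\le2\int_0^T|x-x^*|+o(T).\tag{4.1}$$
Write $E=\mathcal T\cap(0,T)$, and keep the notation of the proof of Theorem 3.2.

*Step 1. The upper bound.* Since $\ell\le Cd$, we have $\limsup|v_k|\le Cd$. Lemma 3.1 and (3.3) give $|U(t)|\le Cd\,p(t)+o(1)$. By Lemma 2.4, $\sum_{t_k<T}m_k\le C\operatorname{Cap}E$, so $\int_0^Tp\le CT^\beta\operatorname{Cap}E$. Now use (4.1).

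*Step 2. The lower bound under [H1].* We may assume $d>0$. Integrating (3.7) against $\pi_E$, as in Theorem 3.1, gives
$$H^*\operatorname{Cap}E\le CH^*+C\nu([0,T)).$$
By (3.4) for the pair $x^*,x(t)$,
$$H^*-H(t)\le\langle z-x^*,g(x(t))\rangle\le2d\,|x(t)-x^*| .$$
Averaging (3.5) over $t\in[T,2T]$ therefore gives
$$\nu([0,T))\le V(0)+Cd\,T^{\alpha-1}\int_0^{2T}|x-x^*| .$$
Combine the first and last displays, divide by $dT^\alpha$, and use $H^*\ge\mu d^2/2$.

*Step 3. The lower bound under [H2].* By (3.12), $\ell\le\max\{|g(z)|+L\ell,\,2L\ell\}$. Hence $\ell\le|g(z)|/(1-L)$. Then (3.11) and (3.3) give
$$|U(t)|\ge\frac{1-2L}{1-L}\,|g(z)|\,p(t)-o(1).$$
Step 2 for the network (3.1) shows that $\limsup T^{-1}\int_0^Tp\ge c\Lambda$. We conclude by (4.1). ∎

Corollary 3.1 and Theorem 4.1 point to a critical case with about $aT^\alpha$ evenly placed impulses before time $T$. For $a>0$, let $\bar x_a$ be the solution of
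$$g(\bar x_a)+a\,\Gamma(1+\alpha)\,\sigma(\bar x_a-z)=0.\tag{4.2}$$
It exists and is unique because the left side is Lipschitz and strongly monotone. If $z\ne x^*$, it differs from both $z$ and $x^*$.

Let $\tau(t)=t-\max\{t_k:t_k<t\}$ be the time since the last impulse. The next lemma has weaker hypotheses than we need here, for use in Example 5.3.

**Lemma 4.1.** Assume [H1], or assume that $L<1$ and $\sigma=\theta I$ with $0<\theta\le1$. Let $\mathcal T$ differ from $\{(k/a)^{1/\alpha}:k\ge1\}$ by finitely many points. If $x$ is bounded, then $x(t)\to\bar x_a$ as $\tau(t)\to\infty$.

*Proof.* The sequence $(u_k)$ is bounded, and by (2.3) so is $U$. Finitely many impulses contribute $o(1)$ to $U$. We may therefore ignore the exceptional points and write $t_k=(k/a)^{1/\alpha}$ for $k\geq0$. The gaps tend to infinity.

*Step 1. We show that $g(x(t))-U(t)\to0$ as $\tau(t)\to\infty$.* Let $\tau(T_i)\to\infty$ and $\xi_i=g^{-1}(U(T_i))$. For fixed $s\ge0$ and large $i$,
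$$|U(T_i-s)-U(T_i)|\le s\,\sup_k|u_k|\sum_{t_k<T_i}r(T_i-s-t_k).$$
This tends to $0$, since $r$ is decreasing and integrable and the gaps are bounded below. The function $h(s)=\limsup_i|x(T_i-s)-\xi_i|$ is bounded on $[0,\infty)$. By (2.3) with $\xi=\xi_i$ and Fatou's lemma, $h(s)\le L\sup h$. Hence $h=0$.

*Step 2. We replace the sum by an integral.* Let $y(s)=x(t_k)-\bar x_a$ on $(t_{k-1},t_k]$, and define
$$\mathcal Gy=J^\beta\big(a\alpha s^{-\beta}y(s)\big).$$
The operator $\mathcal G$ commutes with dilations, and $\mathcal G1=a\Gamma(1+\alpha)$.

Each interval $(t_{k-1},t_k]$ has mass $1$ for the measure $a\alpha s^{-\beta}ds$. In $U(t)$, replace $e(t-t_k)$ by the integral of $e(t-s)$ over that interval against this measure. The errors telescope to $O(e(\tau(t)))$. The remaining interval $(t-\tau(t),t]$ contributes $O((\tau(t)/t)^\beta)=o(1)$.

By (2.2), rescaling and dominated convergence, we may then replace $e(t-s)$ by $(t-s)^{-\alpha}/\Gamma(\beta)$ with error $o(1)$. Since $u_k=-\sigma y(t_k)-\sigma(\bar x_a-z)$, Step 1 and (4.2) give
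$$g(x(t))-g(\bar x_a)=-\sigma\,\mathcal Gy(t)+o(1)\qquad(\tau(t)\to\infty).\tag{4.3}$$
In particular, this holds along $t=t_k$.

*Step 3. We show that $y(t)\to0$.* Let $T_i\to\infty$. Along a subsequence, the functions $y(T_i\,\cdot)$ converge weak-$*$ in $L^\infty(0,\infty)$ to some $y_\infty$.

Fix $s>0$ and apply (4.3) at the first impulse moment not earlier than $T_is$. That moment divided by $T_i$ tends to $s$, and the kernel of $\mathcal G$ depends continuously in $L^1$ on the point of evaluation. Hence
$$g\big(\bar x_a+y(T_is)\big)-g(\bar x_a)\to-\sigma\,\mathcal Gy_\infty(s).$$
Thus $y(T_is)$ converges for every $s>0$, and we take this limit as the representative of $y_\infty$. For all $s>0$,
$$\chi:=g(\bar x_a+y_\infty)-g(\bar x_a)=J^\beta f,\qquad f(s)=-a\alpha s^{-\beta}\sigma y_\infty(s).$$

We use the convex chain inequality (compare [20]). If $\Phi$ is convex and $C^1$ with $\Phi(0)=0$, then
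$$\Phi(J^\beta f)\le J^\beta\langle\nabla\Phi(J^\beta f),f\rangle.\tag{4.4}$$
For $f\in C_c^\infty(0,\infty)$, this follows from Lemma 2.3, because $\mathcal DJ^\beta f=f$ and convexity gives $\mathcal D\Phi(J^\beta f)\le\langle\nabla\Phi(J^\beta f),f\rangle$. It extends by dominated convergence to every measurable $f$ with $s^\beta f(s)$ bounded.

Under [H1], let $\Phi$ be the Legendre transform of $v\mapsto B(\bar x_a+v,\bar x_a)$. Then $\Phi(\chi)\ge\frac12|\chi|^2$ and $\nabla\Phi(\chi)=y_\infty$. In the other case, let $\Phi(\chi)=\frac12|\chi|^2$ and recall that $g$ is monotone. In both cases $\langle\nabla\Phi(\chi),f\rangle\le0$. So (4.4) gives $\chi=0$, and $y(T_i)\to y_\infty(1)=0$.

Since $(T_i)$ was arbitrary, $y(t)\to0$. Then $\mathcal Gy(t)\to0$, and (4.3) proves the lemma. ∎

**Theorem 4.2.** Assume [H1] or [H2], and let $t_k=(k/a)^{1/\gamma}$ with $a,\gamma>0$.

1. If $\gamma>\alpha$, then $x(t)\to z$.
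2. If $\gamma=\alpha$, then $x(t_k)\to\bar x_a$, and $x\to\bar x_a$ in mean.
3. If $\gamma<\alpha$, then $x\to x^*$ in mean.

*Proof.* The gaps have order $t_k^{1-\gamma}$, so the first case follows from Corollary 3.1. In the second case $x$ is bounded by Theorem 3.2, so Lemma 4.1 applies, and each set $\{t:\tau(t)\le M\}$ has density zero. The third case follows from Theorem 4.1, since $\operatorname{Cap}(\mathcal T\cap(0,T))\le aT^\gamma$. ∎

## 5 Examples

**Example 5.1.** Consider the second network of [5]:
$$\alpha=0.7,\quad \rho=0.1,\quad K=[-1,1]^2,\quad A=\begin{pmatrix}6&-2\\-4&3\end{pmatrix},\quad b=\begin{pmatrix}1\\0\end{pmatrix},\quad\sigma=0.3I .$$
For a box $K$ and a positive diagonal matrix $D$, we have $DP_K=P_{DK}D$. The change of variables $x\mapsto Dx$ with $D=\operatorname{diag}(\sqrt2,1)$ makes $A$ symmetric, and $\rho A$ has eigenvalues $(9\pm\sqrt{41})/20$. So [H1] holds in the new variables.

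Take the guess $z=0$. By Theorem 4.2, the same network returns three different answers.

| Moments $t_k$ | Limit in mean |
|---|---|
| $k^{1.4}$ | $z=(0,0)^T$ |
| $(3\Gamma(1.7)k)^{10/7}$ | $\bar x_a=(-0.2,-0.2)^T$ |
| $k^{1.5}$ | $x^*=(-0.3,-0.4)^T$ |

In the middle row, the projection is inactive at $\bar x_a$, and (4.2) reads $(A+I)\bar x_a=-b$.

**Example 5.2.** Let $\mathcal T$ consist of the integers in $\bigcup_{i\ge1}[2^i,\,2^i+2^i/i]$. The number of impulses before $T$ has order $T/\log T$. By subadditivity,
$$\operatorname{Cap}(\mathcal T\cap(0,T))\le\sum_{2^i<T}(1+2^i/i)^\alpha=o(T^\alpha).$$
Under [H1] or [H2], the network therefore converges in mean to $x^*$. Yet the far smaller number $T^\gamma$ of impulses in Theorem 4.2, with $\alpha<\gamma<1$, drives it to $z$.

**Example 5.3.** *For every $\alpha<1$ sufficiently close to $1$, there is a planar linear network with $L<1$ and $\sigma=I$ with the following property. For every $z\ne x^*$ and every $x_0$, some schedule with $W(T)\to\infty$ makes the solution unbounded.*

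Such a network satisfies the matrix conditions of [5, Theorem 4.1] with $Q=I$ and $\rho_1=1$. Those conditions therefore cannot replace [H1] or [H2] in Theorem 3.2, even when every impulse resets the state exactly to $z$.

*Proof. Step 1. The network.* The number
$$\operatorname{Re}\Big[\exp(-i\vartheta)\Big(2-E_\alpha\big(-\tfrac{3\pi}2\exp(i\vartheta)\big)\Big)\Big]$$
equals $-1$ at $(\alpha,\vartheta)=(1,\pi/2)$. By continuity, it is negative for some $\vartheta\in(0,\pi/2)$ and all $\alpha$ near $1$.

Identify $K=\mathbb R^2$ with $\mathbb C$, and let $b=0$. Let $\rho A$ be multiplication by $\zeta=\cos\vartheta\exp(i\vartheta)$. Then $L=\sin\vartheta<1$ and $x^*=0$. Choosing $h$ with $|\zeta|h^\alpha=3\pi/2$, we have
$$\operatorname{Re}\big[(2-e_\zeta(h))/\zeta\big]<0.\tag{5.1}$$
Since $e_\zeta+\zeta J^\alpha e_\zeta=1$, the function $y=x-z$ satisfies
$$y(t)=e_\zeta(t)x_0-z-\sum_{t_k<t}e_\zeta(t-t_k)y(t_k).\tag{5.2}$$

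*Step 2. Amplifying patterns.* For a finite set $M\subset(-\infty,0)$, define $y_M$ by
$$y_M(t)=1-\sum_{s\in M,\ s<t}e_\zeta(t-s)y_M(s).$$
This is a finite triangular linear system. So, for fixed $M$, it has the following property.

(P) If the forcing term $1$ is replaced by $\xi+o(1)$ on $M\cup\{0\}$, then the value at $0$ becomes $\xi\,y_M(0)+o(1)$.

We claim that $\sup_M|y_M(0)|=\infty$. Fix a small $\epsilon>0$ and let $R\to\infty$. Put $m=\lfloor\epsilon R^\alpha\rfloor$ and $s_j=-R(1+j/m)$. Let $M_R$ consist of the pairs $\{s_j,s_j+h\}$, $1\le j\le m$.

For $t\in M_R$, the sum of $|e_\zeta(t-s)|$ over the points $s$ of earlier pairs is at most $C\sum_{j\le m}(jR/m)^{-\alpha}\le C\epsilon$. Hence $\max_{M_R}|y_{M_R}|\le C+C\epsilon\max_{M_R}|y_{M_R}|$. For small $\epsilon$ this maximum is at most a constant, and so
$$y_{M_R}(s_j)=1+O(\epsilon),\qquad y_{M_R}(s_j+h)=1-e_\zeta(h)+O(\epsilon).$$
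By (2.2), $y_{M_R}(t)=y_{M_R}(0)+o(1)$ uniformly for bounded $t$, and
$$y_{M_R}(0)=1-\epsilon\,\frac{2-e_\zeta(h)}{\zeta\,\Gamma(\beta)}\int_1^2s^{-\alpha}\,ds+O(\epsilon^2)+o(1).$$
By (5.1), we can fix $\epsilon$ and $\delta>0$ such that $|y_{M_R}(0)|\ge1+2\delta$ for large $R$. If $y_M(0)\neq0$, property (P) then gives $|y_{M_R\cup M}(0)|\ge(1+\delta)|y_M(0)|$ for large $R$. Iterating from $M=\emptyset$ proves the claim.

*Step 3. The schedule.* Let $T_0=0$. At stage $j\ge1$, keep the moments already chosen before $T_{j-1}$, and continue with all positive moments of the form $(k/j)^{1/\alpha}$ that are at least $T_{j-1}$.

If the resulting solution is unbounded, choose $T_j>T_{j-1}+1$ with $|y(T_j)|>j$. Otherwise, Lemma 4.1 shows that $y(t)\to\bar x_j-z\ne0$ as $\tau(t)\to\infty$. In that case choose $M$ with $|(\bar x_j-z)\,y_M(0)|>j$. Let $T_j>T_{j-1}+1$ be the midpoint of a sufficiently late gap, and insert the moments $T_j+M$ into that gap. By (5.2) and (P), $|y(T_j)|>j$.

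Later stages do not change the solution on $[0,T_j]$, so the final solution is unbounded. A gap that begins in stage $j$ satisfies $t_{k+1}^\alpha-t_k^\alpha\le2/j$. By Corollary 3.1, $W(T)\to\infty$. ∎

## 6 Conclusions

Under [H1] or [H2], the capacity of the impulse moments decides whether a wrong target misleads the network. The state converges to the target exactly when the Wiener sum tends to infinity. It converges in mean to the equilibrium exactly when the capacity up to time $T$ is $o(T^\alpha)$. On the critical schedule, it solves the regularized equation (4.2). Convergence observed under periodic impulses is therefore no evidence that the target solves the variational inequality.

For $\alpha$ near $1$, the constant $1/2$ in [H2] cannot be raised to $1$. We have not determined its best value as a function of $\alpha$.
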